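# Huberized Boosting and its Relation to AdaBoost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rosset showed that, under weak learnability, boosting with a Huberized exponential or logistic loss moves all training margins out of the linear part of the loss within $O(n^2/\lambda^2)$ iterations. We give a short, complete proof which uses no second derivatives. It rests on the fact that a Huberized loss is a *concave* function of the exponential loss, so that one tangent line reduces each iteration to an iteration of AdaBoost. The proof covers both losses and every Huberizing point, and reduces the dependence on the sample size $n$ from quadratic to linear.

## 1. INTRODUCTION

AdaBoost [6] can place very large weights on a few badly predicted observations. Rosset [9] studied the remedy of capping the weights, which amounts to "Huberizing" the loss: below some margin $m^*$ the loss is replaced by its tangent line. His main result ([9], Theorem 3) says that weak learners still drive every margin beyond $m^*$ in a bounded number of iterations, and keep it there. This extends a result of Duffy and Helmbold [5], whose conditions require strict convexity.

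The proof outlined in [9] is a second order argument. It bounds the slope and the curvature of the total loss along the chosen weak learner, and then selects a step small enough for the slope to dominate. In this paper we show that the curvature need not be considered at all. In terms of AdaBoost's variable $z=e^{-m}$ the loss lies *below* its tangent lines, so the first order approximation is already an upper bound. What remains is to note that the total weight cannot drop below the cap before the goal is reached.

Our proof is self-contained. Earlier work is cited only for credit and comparison, mostly in Section 4.

## 2. HUBERIZED LOSS, EXPONENTIAL LOSS AND A CONNECTION

The setting of [9] has the following components:

- Training data $\{\mathbf{x}_i,y_i\}_{i=1}^n$ with $y_i\in\{-1,+1\}$, and weak learners $h$ with values in $\{-1,+1\}$.
- A base loss, either exponential, $C(m)=e^{-m}$, or logistic, $C(m)=\log(1+e^{-m})$.
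- A decay parameter $p$, which determines the weight cap $b=p/(1-p)$ and the Huberizing point $m^*=m^*(p)$ through $-C'(m^*)=b$. This point exists when $0<p<1$ for the exponential loss, and when $0<p<1/2$ for the logistic loss. We write $a=C(m^*)$.

The Huberized loss and its weight function are

$$L(m)=\begin{cases}C(m) & m>m^*\\ a-b\,(m-m^*) & m\le m^*,\end{cases}\qquad w(m)=-L'(m)=\min\{b,\,-C'(m)\}. \tag{1}$$

The function $L$ is positive, strictly decreasing and continuously differentiable. Since $C$ is convex we have $L\le C$, and in particular $L(0)\le 1$. The loss used in [9] is $C^{(p)}=L/p$. The constant factor affects neither the algorithm nor the theorem, so we work with $L$.

ALGORITHM 1. *Boosting with a Huberized loss*

1. *Start from $F_0=0$.*
2. *For $t=0,1,2,\dots$*
   - (a) *Give observation $i$ the weight $w_i=w(y_iF_t(\mathbf{x}_i))$.*
   - (b) *Obtain a weak learner $h_t$ for these weights.*
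   - (c) *Choose a step $\epsilon_t$ and put $F_{t+1}=F_t+\epsilon_th_t$.*

Comments:

1. In [9], step 2(b) is carried out by re-sampling. The theorem assumes a bound on the weighted error of $h_t$, so it does not matter how $h_t$ is found.
2. Some condition on the steps is necessary. With a fixed step $\epsilon$ no margin exceeds $\epsilon t$ after $t$ iterations, so when $m^*>0$ no iteration bound holds for all $\epsilon$. The proof and the accompanying footnote in [9] specify line search. We cover line search and also fixed steps.

The connection to AdaBoost is the following inequality, which is an identity for the plain exponential loss.

PROPOSITION 1. *For all real $m$ and $s$,*

$$L(m+s)\le L(m)+w(m)\,(e^{-s}-1).$$

PROOF. Consider $L$ as a function of $z=e^{-m}$. By (1), its derivative is

$$\frac{w(m)}{z}=\min\Big\{\frac bz,\,1\Big\}\ \ \text{(exponential)},\qquad \frac{w(m)}{z}=\min\Big\{\frac bz,\,\frac1{1+z}\Big\}\ \ \text{(logistic)}.$$

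This is non-increasing in $z$, so $L$ is concave in $z$. Moving from $z$ to $ze^{-s}$ therefore changes $L$ by at most $\frac{w(m)}{z}(ze^{-s}-z)$. □

Our second observation is that a total weight below the cap leaves nothing Huberized.

PROPOSITION 2. *For any margins $m_1,\dots,m_n$, let $\Phi=\sum_iL(m_i)$ and $W=\sum_iw(m_i)$. If $W<b$ then $\Phi<a$.*

PROOF. Every weight is below $b$, so $L=C$ and $w=-C'$ at every $m_i$. For the exponential loss this gives $\Phi=W<b=a$. The logistic loss satisfies $e^{-C}=1+C'$, and so

$$e^{-\Phi}=\prod_i\big(1-w(m_i)\big)\ \ge\ 1-W\ >\ 1-b=e^{-a}.\qquad\square$$

## 3. THE BOOSTING PROPERTY

We now state Theorem 3 of [9], together with the improved bound which our proof provides. (The printed statement has margins "no bigger" than $m^*$. As the end of its proof shows, "no smaller" is meant.)

THEOREM 3. *Suppose that for some $0<\lambda\le1/2$, every iteration of Algorithm 1 satisfies*

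$$\frac{\sum_i w_i\,I\{h_t(\mathbf{x}_i)\ne y_i\}}{\sum_i w_i}\le\frac12-\lambda. \tag{2}$$

*Let the steps be chosen by line search or, more generally, so that the resulting total loss is no larger than with the step $\bar\epsilon=\log(1+2\lambda)$. Then for both base losses,*

$$\sum_iC^{(p)}(y_iF_t(\mathbf{x}_i))\le C^{(p)}(m^*)\qquad\text{and}\qquad \min_i\,y_iF_t(\mathbf{x}_i)\ge m^* \tag{3}$$

*for all*

$$t\ \ge\ T=\frac{4n^2\,C^{(p)}(0)}{C^{(p)}(m^*)\,\lambda^2}=\frac{4n^2L(0)}{a\lambda^2}.$$

*In fact, (3) holds for all $t\ge\min\{T_0,\,T/4\}$, where $T_0=nL(0)/(2b\lambda^2)$.*

PROOF. Let $\Phi_t$ and $W_t$ be the sums of $L$ and $w$ over the margins of $F_t$. A step $\epsilon>0$ adds $\epsilon$ to the margins where $h_t$ is right and subtracts $\epsilon$ from the others. Summing Proposition 1 over the observations and using (2), we see that it changes the total loss by at most

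$$W_t\Big[\big(\tfrac12+\lambda\big)e^{-\epsilon}+\big(\tfrac12-\lambda\big)e^{\epsilon}-1\Big]. \tag{4}$$

At $e^\epsilon=1+2\lambda$ the bracket equals $\frac12+\frac12(1-4\lambda^2)-1=-2\lambda^2$. Hence at every iteration

$$\Phi_{t+1}\le\Phi_t-2\lambda^2W_t. \tag{5}$$

Suppose that $\Phi_t>a$. By (5) the total loss exceeded $a$ at all earlier iterations too, so by Proposition 2 each of them had total weight at least $b$. Thus

$$0<\Phi_t\le nL(0)-2\lambda^2b\,t,$$

that is, $t<T_0$. Moreover $a<\Phi_0\le n$. Since $b$ is either $a$ or $1-e^{-a}$, and $e^a\ge1+a$, we get $b\ge a/(1+a)\ge a/(2n)$, which says that $T_0\le T/4$.

It follows that $\Phi_t\le a=L(m^*)$ whenever $t\ge\min\{T_0,T/4\}$. This is the first claim in (3). The second follows from it because $L$ is positive and strictly decreasing. □

Comments (not needed for the proof):

1. *The size of the gain.* For the exponential loss $b=a$, so $T_0=T/(8n)$. For the logistic loss with $m^*\ge0$ we have $a<1$, so $b\ge a/2$ and $T_0\le T/(4n)$.

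2. *Small fixed steps.* The bracket in (4) is convex in $\epsilon$, vanishes at $0$, and equals $-2\lambda^2$ at $\bar\epsilon\in[\lambda,2\lambda]$. It is therefore at most $-\lambda\epsilon$ for $0<\epsilon\le\bar\epsilon$. With any such fixed step, the same proof gives (3) for all $t\ge nL(0)/(b\lambda\epsilon)$. In particular, the step $\lambda/(2n)$ which appears in the outline of [9] attains the bound $T$ whenever $b\ge a/2$.

3. *The range of $p$.* That outline uses the estimate that $\Phi>a$ implies $W>a/2$ (its equation (9)). For general margins this requires $b\ge a/2$, as we see by putting one margin just below $m^*$ and making all others very large. The estimate thus fails for the logistic loss when $a>2$. Theorem 3 includes this range.

4. *Later iterations.* Once $\Phi_t\le a$, no margin is below $m^*$, and the computation in Proposition 2 gives $W_t\ge1-e^{-\Phi_t}\ge\Phi_t/(1+a)$. By (5), the loss is from then on multiplied by at most $1-2\lambda^2/(1+a)$ in each iteration. So all margins tend to infinity, with no need to appeal to [5].

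## 4. DISCUSSION

Like the argument of [9], ours shows that each iteration lowers the loss by a fixed amount until the goal is reached. The difference is in what it takes to show this. To complete the outline in [9] one must:

- prove a bound on the second derivative of each Huberized loss;
- carry out a second order expansion across $m^*$, where that derivative jumps, and balance its two terms with a step depending on $n$;
- compare total weight with total loss, which for the logistic loss is done with a proposition imported from [10].

The tangent line of Proposition 1 replaces the first two tasks, and the union bound in Proposition 2 replaces the third. The saved factor of $n$ comes from the same simplification. A uniform curvature bound charges the worst case to all $n$ observations, while Proposition 1 charges each observation in proportion to its weight.

We know of no other proof of the theorem, but several analyses are close to it. Kalai and Kanade [8] treat the Huberized exponential loss with $m^*=0$, again through a quadratic upper bound. Telgarsky [12] obtains rates under weak learnability for a broad family of losses. He assumes a continuous and strictly positive second derivative, which excludes (1).

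The closest precedent for our method concerns the plain logistic loss. For that loss, the inequality of Proposition 1 was used by Collins, Schapire and Singer [2], and Bradley and Schapire [1] count boosting rounds using a decrease proportional to the total weight, as in (5). The bracket in (4) comes from the analysis of AdaBoost [6]. Wang [13] writes robust boosting losses as concave functions of convex ones and majorizes them by tangent lines, obtaining monotone convergence of the loss values but no iteration bound. Running until the capped weights have a small sum is the idea behind the analyses of MadaBoost [4] and SmoothBoost [11], and lower bounds on total weight in terms of total loss also appear in [3, 7].

What we add is that capping the weights preserves concavity in $e^{-m}$, and that the cap $b$ is the weight threshold which corresponds to the target loss $a$. With these two facts the elementary AdaBoost computation proves the whole theorem.
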